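\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathfrak{D}}
\newcommand{\z}{\bm{z}}
\newcommand{\el}{\mathcal{L}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Fr}{\mathrm{F}}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{\bf No reference measure improves the variance exponent\\ of orthogonal polynomial minibatches in SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bardenet, Ghosh and Lin proposed to draw the minibatches of stochastic gradient descent (SGD) from a determinantal point process (DPP) built on orthogonal polynomials. For batches of size $p$ in dimension $d$, they obtained a variance of order $p^{-(1+1/d)}$, and they asked whether smooth gradients allow a better exponent. We prove that within their paradigm the answer is no. For $N$ i.i.d.\ data points with any density, and all $p$ up to a constant fraction of $N$, \emph{every} reference measure gives a variance of order at least $p^{-(1+1/d)}$. The measure may depend on the data, the labels and the current gradients. The bound holds for each individual linear model or network with a dense first layer, for any loss and at every parameter where a fixed fraction of the item-level gradients is not negligible. For Lipschitz gradients, a suitable measure attains it. The obstruction is the Christoffel--Darboux formula, which is also the source of the upper bound, and we determine for all projection DPPs the trade-off between the length of that formula and the variance. We also show that binary labels cost exactly one extra logarithm on average over parallel decision boundaries. Finally, on a generic analytic curve, the exponent is that of the ambient dimension for infinitely many batch sizes.
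\end{abstract}

\section{Introduction}
\label{s:intro}
Supervised learning usually comes down to a problem of the form
\begin{equation}
\label{e:erm}
\min_{\theta}\ \frac1N\sum_{i=1}^N\el(\z_i,\theta)+\lambda(\theta),
\end{equation}
where $\z_1,\dots,\z_N\in\R^d$ are the data and $\lambda$ is a penalty. Stochastic gradient descent (SGD) estimates the gradient of the sum from a minibatch of $p$ items, and its accuracy is governed by the variance $\sigma^2$ of that estimate. Uniform minibatches give $\sigma^2$ of order $1/p$. Bardenet, Ghosh and Lin \cite{BGL21} lowered this to $p^{-(1+1/d)}$ with a determinantal point process (DPP) of a particular kind, an orthogonal polynomial ensemble (OPE).

Their construction has a free parameter, the reference measure of the polynomials, which they fit to the data by matching moments. They close by asking whether the exponent can be improved for smooth gradients, whether ideas from other sampling schemes can add to the gain, and how to treat discrete labels. Other DPPs have since reached $p^{-(1+2/d)}$ \cite{LB24,TGBG26,GTG26}. To our knowledge, it was not known whether the gap is due to the polynomials or to the few reference measures that had been analyzed. There is much room to optimize. On a dataset, a reference measure is a vector of $N\gg p$ positive weights, which may be irregular and of very different magnitudes, and the asymptotic theory of orthogonal polynomials does not apply to such weights.

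We show that the gap is due to the polynomials. After describing the full family of OPE estimators in Section~\ref{s:estimators}, we prove in Section~\ref{s:analysis} that all of them have variance of order at least $p^{-(1+1/d)}$. For linear regression, whose gradient is a polynomial in the data, it follows that
\[
\inf_{\text{reference measures}}\sigma^2\ \asymp\ p^{-(1+1/d)}\qquad\text{for all } p\le cN .
\]
Section~\ref{s:examples} treats three examples. Binary labels raise the optimal variance to $p^{-(1+1/d)}\log p$. Data on an analytic curve can be almost as hard for OPEs as data filling the cube. Piecewise polynomials lower the variance by a factor $k$ while lengthening the Christoffel--Darboux formula by the same factor, and no projection DPP achieves a better exchange.

The proofs use no kernel asymptotics, which is why they are uniform in the weights. They rest on two algebraic facts about polynomials of degree $n\asymp p^{1/d}$. Such a polynomial has at most $n$ roots on a line, and this forces the kernel to spread over distances of order $1/n$. Multiplication by a coordinate adds only $O(n^{d-1})$ dimensions to the polynomial space, and this turns the spreading into variance.

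\paragraph{Notation.} The dataset $\D=\{\z_1,\dots,\z_N\}$ is an i.i.d.\ sample from a law $\gamma$ on $\R^d$, and $\z[j]$ is the $j$th coordinate of $\z$. Except in the example of a curve, $\gamma$ is absolutely continuous. Positive constants $c,C$ may change from line to line, and never depend on $N$, $p$ or the reference measure. An event holds \emph{w.h.p.} if its probability over $\D$ is at least $1-Ce^{-cN}$. We identify a function $u$ on $\D$ with the diagonal matrix of its values $u_i=u(\z_i)$, so that the commutator $[P,u]=Pu-uP$ has entries $P_{ik}(u_k-u_i)$. The trace, Frobenius and operator norms are $\|\cdot\|_\tr$, $\|\cdot\|_\Fr$ and $\|\cdot\|_\op$.

\section{Background and related work}
\label{s:background}
\paragraph{Variance in SGD.} With stepsizes $\eta_t$ and an unbiased gradient estimator $\Xi_A$, SGD performs the update
\begin{equation}
\label{e:sgd}
\theta_{t+1}=\theta_t-\eta_t\big(\Xi_A(\theta_t)+\nabla\lambda(\theta_t)\big).
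\end{equation}
For strongly convex objectives, the leading term in the error bounds of \cite{MB11} is proportional to $\sigma^2$. DPP minibatches were introduced in \cite{ZKM17} to reduce this variance.

\paragraph{The known rates.} The rate $p^{-(1+1/d)}$ goes back to Bardenet and Hardy \cite{BH20}, for quadrature with continuous OPEs. In \cite{BGL21} it is proved for a smoothed gradient estimator, and argued for actual minibatches up to an additive error $O_P(N^{-1/2})$. OPEs on a dataset are also used in \cite{TBA19,BGST24,JK26}. The faster rate $p^{-(1+2/d)}$ is that of stratified sampling \cite{Hab66}, and is reached by DPPs built on holomorphic sections \cite{LB24} or wavelets \cite{TGBG26}. The graph-based kernels of \cite{TGG26,GTG26} replace $d$ by the intrinsic dimension of the data.

\paragraph{Lower bounds.} The lower bounds we know for these samplers concern one fixed family of kernels at a time. The closest is the limiting variance found in \cite{BH20} for a fixed product reference measure of Nevai class; see \cite{CMA21} for the Dirichlet kernel and \cite{GTG26} for graph wavelets. The two-sided comparison in \cite{TGBG26} carries such results to a dataset. Its additive error is of order $N^{-1/2}$ in our normalization, so it detects the rate when $N\gg p^{2+2/d}$. None of these results allows the measure to be optimized. Bakhvalov's bound $p^{-(1+2s/d)}$ applies to all algorithms \cite{Nov88}, but it is a worst case over $C^s$ and lies far below the OPE rate for smooth gradients.

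\paragraph{Commutators.} Kernels whose commutator with the coordinate has low rank are known as integrable kernels \cite{IIKS90}. Rank arguments give \emph{upper} bounds on the off-diagonal mass of polynomial kernels in \cite{BOC18}, and we follow that idea in Section~\ref{s:cd}. Our use of the trace norm is in the spirit of Voiculescu's lower bounds on commutators \cite{Voi79} and of quantum Sobolev inequalities \cite{Laf24}, though we need no result from either. The logarithm for discontinuous functions is familiar for translation-invariant kernels \cite{GK06}.

\section{DPPs, and a family of gradient estimators}
\label{s:estimators}

\subsection{Projection DPPs on the dataset}
Let $P$ be an $N\times N$ orthogonal projection, real or complex, with positive diagonal $\pi_i=P_{ii}$. The DPP with kernel $P$ is the random set $A\subset[N]$ with $\mathbb P(S\subset A)=\det P_S$ for all $S$. It has $\rank P$ elements \cite{HKPV06}. Given item-level gradients $g_i=\nabla_\theta\el(\z_i,\theta)$, the estimator
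\[
\Xi_A=\frac1N\sum_{i\in A}\frac{g_i}{\pi_i}
\]
is unbiased for $N^{-1}\sum_ig_i$. Since $\sum_k|P_{ik}|^2=\pi_i$, its total variance given $\D$ is
\begin{equation}
\label{e:var}
\sigma^2(P,g)=\frac1{2N^2}\sum_{i,k}|P_{ik}|^2\Big\|\frac{g_i}{\pi_i}-\frac{g_k}{\pi_k}\Big\|^2 .
\end{equation}
Write $g_i/\pi_i=\xi_i\hat g_i$ with $\xi_i\ge0$ and $\|\hat g_i\|=1$. The variance then splits into a radial and an angular part:
\begin{equation}
\label{e:polar}
2N^2\sigma^2(P,g)=\sum_{i,k}|P_{ik}|^2(\xi_i-\xi_k)^2+\sum_{i,k}|P_{ik}|^2\,\xi_i\xi_k\,\|\hat g_i-\hat g_k\|^2 .
\end{equation}

\subsection{Orthogonal polynomial ensembles with arbitrary weights}
Fix an ordering of the monomials. Let $V_p$ be the span of the first $p$ of them, and let $n=n_p$ be their largest total degree, with $n_1=1$. We assume that every monomial comes after its proper divisors and that $n\le Cp^{1/d}$. The graded lexical order qualifies, whether it is graded by total or by maximal degree. Since $p\le(n+1)^d$, we have $n\asymp p^{1/d}$.

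For weights $w\in(0,\infty)^N$, let $P_w$ be the orthogonal projection onto
\[
\big\{(\sqrt{w_i}\,v(\z_i))_{i\le N}:v\in V_p\big\}.
\]
Its diagonal is positive because $1\in V_p$. Choosing polynomials $\phi_l\in V_p$ that give an orthonormal basis of this space, we have
\begin{equation}
\label{e:kernel}
(P_w)_{ik}=\sqrt{w_iw_k}\,K(\z_i,\z_k),\qquad K(x,y)=\sum_l\phi_l(x)\phi_l(y).
\end{equation}

This family contains the minibatch kernel of \cite{BGL21}. There, the OPE kernel of a density $q$ is reweighted by a density estimate $\tilde\gamma$ and restricted to $\D$, and the $p$ nonzero eigenvalues are set to one. The result is $P_w$ with $w_i=q(\z_i)/\tilde\gamma(\z_i)$, whatever the positive functions $q$ and $\tilde\gamma$. The Vandermonde DPP of \cite{TBA19} is the case $w\equiv1$, and the discretization of \cite{TGBG26} also turns any continuous OPE into some $P_w$.

\subsection{The Christoffel--Darboux formula as a rank bound}
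\label{s:cd}
The classical Christoffel--Darboux formula writes $(x-y)K(x,y)$ as a sum of two products. Accordingly, we call $r(P)=\max_j\rank[P,\z[j]]$ the \emph{Christoffel--Darboux length} of $P$.

\begin{proposition}
\label{p:rank}
Let $f,h$ be complex polynomials of degree at most $\ell$, where $h$ has no zero in $\D$. For every $w$, we have $\rank[P_w,f/h]\le4d\ell(n+\ell)^{d-1}$.
\end{proposition}
\begin{proof}
The exponents of the monomials in $V_p$ form a downward closed subset of $\mathbb N^d$. Multiplying by $\z[j]$ creates one new exponent on each lattice line of direction $j$ that meets this set, and there are at most $(n+1)^{d-1}$ such lines. Adding the new exponents for all $j$ gives a downward closed set of degree at most $n+1$. After $\ell$ such steps, we see that $V_p+fV_p$ has complex dimension at most $p+d\ell(n+\ell)^{d-1}$.

Hence, with $P=P_w$, the matrix $(I-P)fP$ and its transpose $Pf(I-P)$ have rank at most $d\ell(n+\ell)^{d-1}$. Now use $[P,f]=Pf(I-P)-(I-P)fP$, the same bound for $h$, and the identity
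\begin{equation}
\label{e:quotient}
h\,[P,f/h]\,h=h\,[P,f]-f\,[P,h]. \qedhere
\end{equation}
\end{proof}

In particular $r(P_w)\le Cn^{d-1}$. If $\D\subset[-1,1]^d$, then $\|[P_w,\z[j]]\|_\op\le2$, and so
\begin{equation}
\label{e:moment}
\sum_{i,k}(P_w)_{ik}^2\|\z_i-\z_k\|^2=\sum_j\big\|[P_w,\z[j]]\big\|_\Fr^2\le Cn^{d-1}.
\end{equation}

\subsection{A benchmark: balanced weights}
Call $w$ \emph{balanced} if $\pi_i=p/N$ for all $i$, so that $\Xi_A$ is the plain average over the minibatch. The existence of such weights is an instance of the scaling theorem of Barthe and Forster \cite{Bar98,For02}.

\begin{proposition}
\label{p:upper}
Let $\gamma$ be supported in $[-1,1]^d$. Almost surely, balanced weights exist for every $p\le N$. They satisfy $\sigma^2(P_w,g)\le CL^2p^{-(1+1/d)}$ for every $L$-Lipschitz $g$, where $C$ depends only on $d$ and the ordering.
\end{proposition}
\begin{proof}
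The case $p=N$ is trivial, so let $p<N$. Let $V$ be the $N\times p$ matrix of the monomials evaluated on $\D$. Its $p\times p$ minors are nonzero polynomials in the data, so almost surely none vanishes. By the Cauchy--Binet formula,
\[
\Phi(t):=\log\det\big(V^\top\mathrm{diag}(e^t)V\big)=\log\sum_{|S|=p}(\det V_S)^2\,e^{\sum_{i\in S}t_i}.
\]
On the hyperplane $\sum_it_i=0$ we have $\max_S\sum_{i\in S}t_i>0$ unless $t=0$, so $\Phi$ is coercive there. At a minimizer all partial derivatives $\partial_i\Phi$ are equal, and they are the diagonal entries of $P_w$ for $w=e^t$. The variance bound follows from \eqref{e:var} and \eqref{e:moment}.
\end{proof}

\section{Analysis of the fluctuations under arbitrary weights}
\label{s:analysis}

\subsection{A structure shared by most gradients}
Suppose that two parameters enter the loss only through $\theta_1a(\z)+\theta_2b(\z)$. The two corresponding coordinates of the gradient then have the form
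\begin{equation}
\label{e:structure}
g_i=s_i\,\big(a(\z_i),b(\z_i)\big),\qquad s_i\in\R .
\end{equation}
In a linear model, or a network with a dense first layer, this holds with $(a,b)=(\z[1],\z[2])$, or with $(1,\z[1])$ if there is an intercept. The loss, the labels, the parameter and the other layers affect only the scalars $s_i$. Discarding the remaining coordinates can only lower $\sigma^2$, so it suffices to treat \eqref{e:structure}.

\begin{theorem}
\label{t:main}
Let $a,b$ be linearly independent real polynomials and let $\beta\in(0,1]$. There is $c>0$, depending only on $\gamma,a,b,\beta$ and the ordering, such that w.h.p.\ the following holds simultaneously for all $p\le cN$, $w\in(0,\infty)^N$, $s\in\R^N$ and $G>0$. If the vectors \eqref{e:structure} satisfy $\|g_i\|\ge G$ for at least $\beta N$ indices, then
\[
\sigma^2(P_w,g)\ \ge\ c\,G^2\,p^{-(1+1/d)} .
\]
\end{theorem}

Nothing is assumed about the inclusion probabilities, and $w$ may be chosen after seeing all the gradients. The theorem therefore also covers importance sampling carried out through the reference measure.

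The proof has two steps. For a function $u$ of modulus one, we measure how far the $i$th row of the kernel spreads by
\[
\Delta_i(u)=\sum_k\frac{|P_{ik}|^2}{\pi_i}\,|u_i-u_k|^2 .
\]
We first show that if $\Delta_i(u^m)$ is of order one for most $i$, then the variance is of order at least $1/(m^2r+p)$, where $r=\rank[P,u]$. We then show that for OPEs this happens with $m\asymp n$. The trivial bound $r\le2p$ would give only $p^{-(1+2/d)}$. The Christoffel--Darboux formula supplies the missing factor $n$.

\subsection{A short formula turns spreading into variance}
\begin{proposition}
\label{p:master}
Let $P$ be any orthogonal projection with positive diagonal and rank at most $p$. Let $|u_i|=1$ for all $i$, with $\rank[P,u]\le r$. Given $\rho_i\ge0$, put $\xi_i=\rho_i/\pi_i$ and
\[
\cR=\sum_{i,k}|P_{ik}|^2(\xi_i-\xi_k)^2,\qquad
\cA(u)=\sum_{i,k}|P_{ik}|^2\,\xi_i\xi_k\,|u_i-u_k|^2 .
\]
Then for every integer $m\ge1$,
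\begin{equation}
\label{e:master}
\sum_i\rho_i\,\Delta_i(u^m)\le m\sqrt{r\,\cA(u)}+2\sqrt{p\,\cR}.
\end{equation}
In particular, if $g_i\in\Cx\simeq\R^2$ and $g_i^2=|g_i|^2u_i$ for all $i$, then
\begin{equation}
\label{e:master2}
\sigma^2(P,g)\ge\frac1{8(m^2r+p)}\Big(\frac1N\sum_i|g_i|\,\Delta_i(u^m)\Big)^2 .
\end{equation}
\end{proposition}
\begin{proof}
By symmetry in $i$ and $k$, the left side of \eqref{e:master} equals
\[
\sum_{i,k}|P_{ik}|^2\sqrt{\xi_i\xi_k}\,|u_i^m-u_k^m|^2
+\frac12\sum_{i,k}|P_{ik}|^2\big(\sqrt{\xi_i}-\sqrt{\xi_k}\big)^2|u_i^m-u_k^m|^2 .
\]
The second term is at most $2\sum_{i,k}|P_{ik}|^2|\xi_i-\xi_k|\le2\sqrt{p\cR}$, by Cauchy--Schwarz and $\sum_{i,k}|P_{ik}|^2\le p$.

With $X=\mathrm{diag}(\sqrt{\xi_i})$, the first term is $\mathrm{Tr}\big(X[P,u^m]X\,[P,u^m]^*\big)$. We have $\|[P,u^m]\|_\op=\|P-u^mPu^{-m}\|_\op\le1$, as for any difference of two orthogonal projections. So the first term is at most $\|X[P,u^m]X\|_\tr$. Now
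\begin{equation}
\label{e:telescope}
[P,u^m]=\sum_{j=0}^{m-1}u^j\,[P,u]\,u^{m-1-j},
\end{equation}
and $u$ is unitary and commutes with $X$. Therefore
\[
\|X[P,u^m]X\|_\tr\le m\,\|X[P,u]X\|_\tr\le m\sqrt r\,\|X[P,u]X\|_\Fr=m\sqrt{r\,\cA(u)},
\]
which proves \eqref{e:master}.

For \eqref{e:master2}, take $\rho_i=|g_i|$. If $g_i,g_k\ne0$, then $|u_i-u_k|=|\hat g_i^2-\hat g_k^2|\le2|\hat g_i-\hat g_k|$. Thus $\cR+\cA(u)/4\le2N^2\sigma^2$ by \eqref{e:polar}. By Cauchy--Schwarz, the right side of \eqref{e:master} is at most $2\sqrt{m^2r+p}\,\sqrt{2}\,N\sigma$.
\end{proof}

\subsection{Polynomial kernels must spread}
\begin{proposition}
\label{p:spread}
Let $a,b$ be linearly independent real polynomials, let $u=(a+\ii b)/(a-\ii b)$, and let $\varepsilon>0$. There are $c>0$ and an integer $M\ge1$ such that the following holds w.h.p. For all $p\le cN$, all integers $m\in[Mn,2Mn]$ and all $w$, the kernel $P_w$ satisfies $\Delta_i(u^m)\ge c$ for all but $\varepsilon N$ indices $i$.
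\end{proposition}

The proof is in Appendix~\ref{a:spread}, and its idea is as follows. If $\Delta_i(u^m)$ is small, then $u_i^m$ is close to the average $\sum_k|P_{ik}|^2u_k^m/\pi_i$, known as the Berezin transform of $u^m$. By \eqref{e:kernel}, this average is a positive multiple of $H(\z_i)$, for a single polynomial $H$ of degree at most $2n$. Along a line, the argument of $H$ makes $O(n)$ turns while that of $u^m$ makes order $m$ turns, so the two rarely agree when $m\gg n$. The $N$ weights enter only through the $O(p)$ coefficients of $H$. This is why a dataset of size $Cp$ suffices for a bound that is uniform in $w$.

\begin{proof}[Proof of Theorem~\ref{t:main}]
Identify $g_i$ with $s_i(a+\ii b)(\z_i)$, and let $u$ be as in Proposition~\ref{p:spread}. Almost surely $a-\ii b$ has no zero in $\D$, and $g_i^2=|g_i|^2u_i$. Proposition~\ref{p:rank} gives $\rank[P_w,u]\le Cn^{d-1}$. Apply Proposition~\ref{p:spread} with $\varepsilon=\beta/2$ and $m=Mn$. At least $\beta N/2$ indices have both $|g_i|\ge G$ and $\Delta_i(u^m)\ge c$. Hence \eqref{e:master2} gives
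\[
\sigma^2(P_w,g)\ge\frac{(c\beta G/2)^2}{8(CM^2n^{d+1}+p)},
\]
and we conclude with $n\asymp p^{1/d}$.
\end{proof}

\subsection{Other smooth gradients, and the iterates of SGD}
The structure \eqref{e:structure} can be dropped if no inclusion probability is too small, as is assumed in \cite{BGST24}.

\begin{proposition}
\label{p:smooth}
Let $\gamma$ be supported in $[-1,1]^d$ and let $\kappa>0$. Let $g$ be a vector-valued function on $\R^d$ that is $C^2$ and nonzero near some point of the support of $\gamma$, at which $g/\|g\|$ has a nonzero derivative. Then w.h.p., $\sigma^2(P_w,g)\ge cp^{-(1+1/d)}$ for all $C\le p\le cN$ and all $w$ such that $\min_i\pi_i\ge\kappa p/N$.
\end{proposition}

Under balanced weights a constant has zero variance. Taking $g=(1,f)$, we see that the rate of Proposition~\ref{p:upper} is exact for every $C^2$ function $f$ whose derivative does not vanish identically on the support of $\gamma$.

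Since Theorem~\ref{t:main} is uniform in $s$, it also holds along a whole trajectory of SGD.

\begin{proposition}
\label{p:sgd}
Let $d\ge3$ and let $\z=(x,y)$ have a law $\gamma$ supported in $[-1,1]^d$. Take $\el(\z,\theta)=\frac12(\langle x,\theta\rangle-y)^2$ and $\lambda(\theta)=\frac{\lambda_0}2\|\theta\|^2$ with $\lambda_0>0$, and let $\theta_\star$ solve \eqref{e:erm}. Then w.h.p., for all $p\le cN$, all $\theta_0\ne\theta_\star$ and all sequences $\eta_t\ge0$, the iterates \eqref{e:sgd} satisfy
\[
\E\big[\|\theta_t-\theta_\star\|^2\,\big|\,\D\big]\ge\Big(\|\theta_0-\theta_\star\|^{-2}+C\,t\,p^{1+1/d}\Big)^{-1}.
\]
This holds even if the weights are chosen anew at each step as a function of the past.
\end{proposition}

Both propositions are proved in Appendix~\ref{a:smooth}.

\section{Examples}
\label{s:examples}
The same inequalities apply in three further settings. The proofs are in Appendix~\ref{a:examples}.

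\paragraph{Binary labels.} For logistic regression, \cite{BGL21} builds the DPP on the features alone and attaches the labels afterwards, a case outside the analysis given there. Let the $\z_i$ be the features, with $\gamma$ supported in $[-1,1]^d$. Fix a unit vector $v$ and $R>0$. For a threshold $\tau$, take noiseless labels $y_i=\mathrm{sign}(\langle v,\z_i\rangle-\tau)$ and the logistic gradients
\[
g_i^\tau=\frac{-y_i\,(1,\z_i)}{1+\exp\big(y_i\langle\theta(\tau),(1,\z_i)\rangle\big)} .
\]
Here $\theta(\tau)$ is any measurable choice of parameter with $\|\theta(\tau)\|\le R$, for instance the $\ell_2$-penalized minimizer when $R$ is large enough.

\begin{proposition}
\label{p:labels}
W.h.p., for all $2\le p\le cN$,
\[
\inf_w\int_{-\sqrt d}^{\sqrt d}\sigma^2(P_w,g^\tau)\dd\tau\ \asymp\ p^{-(1+1/d)}\log p .
\]
\end{proposition}

Thus no reference measure chosen from the features alone extends the rate of \cite{BGL21} to all these classification problems.

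\paragraph{Data on a curve.} One might hope that polynomials orthogonalized on the data detect their intrinsic dimension, as the kernels of \cite{TGG26,GTG26} do. Let $d\ge2$, and let $\cH$ be the Fr\'echet space of entire maps $h:\Cx\to\Cx^{d-1}$ that are real on $\R$, with locally uniform convergence. Let $\gamma_h$ be the law of $(t,h(t))$ for $t$ uniform on $[-1,1]$.

\begin{proposition}
\label{p:curve}
Let $0<\omega_p\to\infty$ and $g(\z)=(1,\z[1])$. For every $h$ outside a meagre subset of $\cH$, there are infinitely many $p$ with the following property. If $N\ge Cp$ and $\gamma=\gamma_h$, then w.h.p.
\[
\inf_w\sigma^2(P_w,g)\ge p^{-(1+1/d)}/\omega_p .
\]
The constants depend only on $d$ and the ordering.
\end{proposition}

Such curves exist arbitrarily close to a straight segment. On the same data, an OPE that ignores all coordinates but the first has variance $O(p^{-2})$, by Proposition~\ref{p:upper}.

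\paragraph{Longer Christoffel--Darboux formulas.} The last example says what any projection DPP must give up in order to improve on OPEs.

\begin{proposition}
\label{p:tradeoff}
Let $\gamma$ have a bounded density supported in $[-1,1]^d$.
\begin{enumerate}
\item[(i)] Let $g(\z)=(1,\z)$. W.h.p., for all $p\le cN$, every orthogonal projection $P$ with positive diagonal and rank at most $p$ satisfies
\[
\sigma^2(P,g)\ge\frac c{p^{2/d}\,r(P)+p}.
\]
\item[(ii)] For all $p\le N$ and all integers $1\le k\le p^{1/d}$, there is such a projection, depending on $\D$, with $r(P)\le Ck\,p^{1-1/d}$ and $\E\,\sigma^2(P,g)\le CL^2k^{-1}p^{-(1+1/d)}$ for every $L$-Lipschitz $g$.
\end{enumerate}
\end{proposition}

The two bounds match for every $k$. OPEs are the case $k=1$, and stratified sampling is the case $k=p^{1/d}$. In particular, the rate $p^{-(1+2/d)}$ requires a formula with order $p$ terms, and every projection of rank $p$ has one with $2p$ terms.

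\section{Discussion}
\label{s:discussion}
The exponent $1+1/d$ of \cite{BGL21} is the best that OPE minibatches can offer. It cannot be raised by smoothness of the gradient or by any choice of reference measure, and a low intrinsic dimension does not raise it in general. A better rate requires a different function space, as in \cite{TGBG26}, or a different estimator.

Our bounds concern estimators that weight each item by its inverse inclusion probability. They do not cover weights that depend on the whole minibatch, as in kernel quadrature, or the smoothed estimator of \cite{BGL21}. We have not tracked the dependence of the constants on $d$. Two questions remain open. Does Theorem~\ref{t:main} hold for orderings whose degree grows faster than $p^{1/d}$, such as hyperbolic crosses? Under balanced weights, is the logarithm of Proposition~\ref{p:labels} present for every fixed boundary through the interior of the data?

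\appendix
\section*{Appendices}
\setcounter{equation}{0}
\setcounter{theorem}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thetheorem}{S\arabic{theorem}}
\renewcommand{\thesection}{S\arabic{section}}

\section{Spreading of polynomial kernels}
\label{a:spread}
Let $u$ be a Borel function of modulus one and let $0<\delta<\pi/2$. Write $S_\delta=\{\varrho e^{\ii\alpha}:\varrho\ge0,\ |\alpha|\le\delta\}$. For a complex polynomial $H$, the set where $H$ is aligned with $u^m$ is
\[
T(H,m)=\big\{\z:\ H(\z)\,u(\z)^{-m}\in S_\delta\big\}.
\]

\subsection{Counting roots on lines}
\begin{proposition}
\label{p:volume}
Let $B$ be a closed axis-parallel cube of side $L$. Suppose that $u=e^{\ii\psi}$ on $B$, where $\psi$ is $C^1$ and $\Gamma^{-1}\le|\partial_j\psi|\le\Gamma$ for some $j$. For each $\varepsilon>0$ there are $\delta$ and an integer $M\ge1$, depending only on $\varepsilon,\Gamma,L$, such that
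\[
\mathrm{vol}\big(B\cap T(H,m)\big)\le\varepsilon\,\mathrm{vol}(B)
\]
for all integers $n\ge1$ and $m\ge Mn$, and all nonzero $H$ of degree at most $2n$.
\end{proposition}
\begin{proof}
Take $\delta=\pi/J$ with an integer $J\ge3$. On almost every segment that crosses $B$ in direction $j$, the polynomial $H$ is not identically zero. Fix such a segment. Choose $J$ lines through $0\in\Cx$, spaced by the angle $\delta$, none of which contains the whole image of the segment under $H$. The points mapped to one of these lines are roots of a nonzero real polynomial of degree at most $2n$. Removing them leaves at most $2nJ+1\le3nJ$ intervals $I$, on each of which $H$ stays in an open sector of angle $\delta$.

On $I\cap T(H,m)$, the phase $m\psi$ therefore lies in a fixed interval of length $3\delta$, modulo $2\pi$. This phase is monotone on $I$ and varies by at most $m\Gamma|I|$. So it meets at most $m\Gamma|I|/(2\pi)+2$ translates of that interval, and the preimage of each has length at most $3\delta\Gamma/m$. Summing over $I$, the segment meets $T(H,m)$ in a set of length at most
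\[
\delta\Gamma^2L+18\pi\Gamma n/m .
\]
This is at most $\varepsilon L$ for $J$ and $M$ large, and Fubini's theorem concludes.
\end{proof}

\subsection{From the continuum to the dataset}
We use three standard facts \cite[Chapters 12 and 13]{DGL96}. The sets $\{f\ge0\}$, for $f$ in a real vector space of dimension at most $v$, have VC dimension at most $v$. A class of VC dimension at most $v$ picks out at most $(eN/v)^v$ subsets of any $N>2v$ points. If a class picks out at most $\mathcal N$ subsets of any $N$ points, then the empirical measure $\hat\gamma_N$ of an i.i.d.\ sample satisfies
\begin{equation}
\label{e:vc}
\mathbb P\Big(\sup_T|\hat\gamma_N(T)-\gamma(T)|>\varepsilon\Big)\le8\,\mathcal N e^{-\varepsilon^2N/32}.
\end{equation}

\begin{proposition}
\label{p:transfer}
For each $\varepsilon>0$ there is $c_\varepsilon>0$, depending also on $d$ and the ordering, with the following property. Let $\gamma$ be any law, $B$ a Borel set, $p\le c_\varepsilon N$ and $m\ge1$. Suppose that $\gamma(B\cap T(H,m))\le\varepsilon$ for all nonzero $H$ of degree at most $2n_p$. Then with probability at least $1-8e^{-\varepsilon^2N/64}$, every kernel $P_w$ satisfies
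\[
\#\big\{i:\ \z_i\in B,\ \Delta_i(u^m)<\sin^2\delta\big\}\le2\varepsilon N .
\]
\end{proposition}
\begin{proof}
We have
\[
T(H,m)=\{\mathrm{Im}(e^{\ii\delta}Hu^{-m})\ge0\}\cap\{-\mathrm{Im}(e^{-\ii\delta}Hu^{-m})\ge0\}.
\]
As $H$ varies, each of the two functions ranges over a real vector space of dimension at most $v=2(2n+1)^d\le Cp$. So the sets $B\cap T(H,m)$ pick out at most $(eN/v)^{2v}\le e^{\varepsilon^2N/64}$ subsets of $N$ points, if $c_\varepsilon$ is small. By \eqref{e:vc}, with the stated probability, each of these sets with $H\ne0$ contains at most $2\varepsilon N$ data points.

Work on this event, and take any $w$. With $K$ as in \eqref{e:kernel}, put
\[
H(\z)=\sum_kw_k\,K(\z,\z_k)^2\,u_k^m ,
\]
a polynomial of degree at most $2n$. Since $(P_{ik}^2/\pi_i)_k$ is a probability vector, Jensen's inequality gives
\[
\Big|\frac{w_i}{\pi_i}H(\z_i)-u_i^m\Big|^2=\Big|\sum_k\frac{P_{ik}^2}{\pi_i}(u_k^m-u_i^m)\Big|^2\le\Delta_i(u^m).
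\]
The disc of centre $1$ and radius $\sin\delta$ lies in $S_\delta\setminus\{0\}$. Hence $\Delta_i(u^m)<\sin^2\delta$ implies both $H\ne0$ and $\z_i\in T(H,m)$.
\end{proof}

\subsection{Proof of Proposition~\ref{p:spread}}
Set $u=1$ on the null set where $a=b=0$. Elsewhere, $u=e^{\ii\psi}$ locally, with
\[
\partial_j\psi=2\,\frac{a\,\partial_jb-b\,\partial_ja}{a^2+b^2}.
\]
Since $a$ and $b$ are linearly independent, the numerator is a nonzero polynomial for some $j$. The open set where it does not vanish has full measure, so it contains finitely many closed cubes whose union has $\gamma$-mass at least $1-\varepsilon/4$.

Proposition~\ref{p:volume} applies to each cube, and its conclusion persists when $\delta$ decreases and $M$ increases. By absolute continuity of $\gamma$, we obtain $\delta$ and $M$ such that $\gamma(T(H,m))\le\varepsilon/2$ whenever $H\ne0$, $\deg H\le2n$ and $m\ge Mn$. Now apply Proposition~\ref{p:transfer} with $B=\R^d$ and $\varepsilon/2$, and take a union bound over the at most $CN^2$ pairs $(p,m)$. \qed

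\section{Smooth gradients and SGD}
\label{a:smooth}
\subsection{Proof of Proposition~\ref{p:smooth}}
Choose a closed cube $B$ centred at the given point, a coordinate $\varphi$ of $g/\|g\|$ and an index $j$, such that $g$ is $C^2$ and nonzero near $B$ and $\partial_j\varphi$ has no zero in $B$. By the simultaneous Jackson theorem \cite{BBL02}, a function that is $C^2$ near $B$ has polynomial approximants $\varphi_\ell$ of degree at most $\ell$ with $\|\varphi-\varphi_\ell\|_{C^1(B)}\le C/\ell$. Put
\[
u=\frac{1+\ii\varphi_\ell}{1-\ii\varphi_\ell}=e^{2\ii\arctan\varphi_\ell}.
\]
We fix $\ell$ at the end, and until then no constant depends on it. For large $\ell$, Proposition~\ref{p:volume} applies on $B$ with $\Gamma$ independent of $\ell$.

Let $\chi:\R^d\to[0,1]$ be Lipschitz, zero outside $B$, and equal to one on a smaller concentric cube $B'$. Then $\gamma(B')>0$, and w.h.p.\ $B'$ contains at least $\gamma(B')N/2$ data points. Put $\rho_i=\chi(\z_i)\|g_i\|$. Proposition~\ref{p:volume}, absolute continuity, and Proposition~\ref{p:transfer} with $\varepsilon=\gamma(B')/8$ give $M$ and $c_1>0$ such that, w.h.p., for all $p\le cN$ and all $w$,
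\begin{equation}
\label{e:c1}
\sum_i\rho_i\,\Delta_i(u^{Mn})\ge c_1N .
\end{equation}

Write $\sigma^2=\sigma^2(P_w,g)$ and $\zeta_i=\|g_i\|/\pi_i$. Then $\xi_i=\chi(\z_i)\zeta_i$, and $\zeta_i\le CN/p$ when $\z_i\in B$. For every pair,
\[
|\xi_i-\xi_k|\le|\zeta_i-\zeta_k|+C(N/p)\|\z_i-\z_k\|,
\]
because either one of the two points lies in $B$ or the left side is zero. Only pairs with both points in $B$ contribute to $\cA(u)$, and for them
\[
|u_i-u_k|\le2|\varphi_\ell(\z_i)-\varphi_\ell(\z_k)|\le2\|\hat g_i-\hat g_k\|+C\|\z_i-\z_k\|/\ell .
\]
By \eqref{e:polar}, \eqref{e:moment} and $p\asymp n^d$, we get
\[
\sqrt{\cR}\le CN\big(\sigma+n^{-(d+1)/2}\big),\qquad
\sqrt{\cA(u)}\le CN\big(\sigma+\ell^{-1}n^{-(d+1)/2}\big).
\]
For $n\ge\ell$, Proposition~\ref{p:rank} gives $\rank[P_w,u]\le C\ell n^{d-1}$. Inserting these bounds and \eqref{e:c1} into \eqref{e:master} yields
\[
c_1\le C\sqrt\ell\,n^{(d+1)/2}\sigma+C\ell^{-1/2}+Cn^{-1/2}.
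\]
Fix $\ell$ so large that the last two terms add up to at most $c_1/2$ for all $n\ge\ell$. Then $\sigma^2\ge cn^{-(d+1)}$. \qed

\subsection{Proof of Proposition~\ref{p:sgd}}
The first two coordinates of the gradient have the form \eqref{e:structure}, with $(a,b)=(x[1],x[2])$ and $s_i=\langle x_i,\theta\rangle-y_i$. For $0<\zeta<1$, the part of the cube where $|\langle x,\theta\rangle-y|<\zeta$ or $|x[1]|<\zeta$ has volume at most $C\zeta$, uniformly in $\theta$. Fix $\zeta$ so that its $\gamma$-mass is at most $1/4$ for all $\theta$. These sets form a VC class, so by \eqref{e:vc}, w.h.p.\ each contains at most $N/2$ data points. Theorem~\ref{t:main}, with $\beta=1/2$ and $G=\zeta^2$, then bounds the variance below by $\sigma_0^2=cp^{-(1+1/d)}$ for all $\theta$ and $w$.

The Hessian of the objective has its spectrum in $[0,L]$, where $L=d+\lambda_0$. Let $e_t=\E[\|\theta_t-\theta_\star\|^2\mid\D]$. The estimator is unbiased given the past, so
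\[
e_{t+1}\ge(1-\eta_tL)_+^2\,e_t+\eta_t^2\sigma_0^2\ge\big(e_t^{-1}+L^2\sigma_0^{-2}\big)^{-1}.
\]
The second inequality is Cauchy--Schwarz applied to $1\le(1-\eta_tL)_++\eta_tL$. By induction, $e_t^{-1}\le e_0^{-1}+tL^2\sigma_0^{-2}$. \qed

\section{Analysis of the examples}
\label{a:examples}
\subsection{Proof of Proposition~\ref{p:labels}}
Write $f(\z)=\langle v,\z\rangle$ and $P=P_w$, and let $\bar\sigma^2$ be the integral in the statement.

\emph{Lower bound.} The first coordinate of $g_i^\tau$ has sign $-y_i$ and modulus at least $c$. When $\tau$ lies strictly between $f_i$ and $f_k$, it follows that $\|g_i^\tau/\pi_i-g_k^\tau/\pi_k\|^2\ge c/(\pi_i\pi_k)$. Integrating \eqref{e:var} over $\tau$ gives
\begin{equation}
\label{e:first}
N^2\bar\sigma^2\ge c\sum_{i,k}\frac{P_{ik}^2}{\pi_i\pi_k}\,|f_i-f_k| .
\end{equation}
Choose $\tau_0$ with $\sigma^2(P,g^{\tau_0})\le\bar\sigma^2$, and put $\rho_i=\|g_i^{\tau_0}\|\in[c,C]$. Then $\cR\le2N^2\bar\sigma^2$ by \eqref{e:polar}.

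Let $u=(1+\ii f)/(1-\ii f)$, and work on the event of Proposition~\ref{p:spread} with $\varepsilon=1/2$. For $1\le l\le n$, let $m=\lceil Mn/l\rceil$, so that $ml\in[Mn,2Mn]$. By \eqref{e:telescope} and Proposition~\ref{p:rank}, $\rank[P,u^l]\le Cln^{d-1}$. Applying \eqref{e:master} to $u^l$ gives
\[
cN\le C\,\frac nl\sqrt{l\,n^{d-1}\cA(u^l)}+2\sqrt{2p}\,N\bar\sigma .
\]
If the last term exceeds half of the left side, then $\bar\sigma^2\ge c/p$, which is more than we claim. Otherwise $\cA(u^l)\ge cN^2\,l\,n^{-(d+1)}$ for every $l\le n$.

Finally, $|u_i^l-u_k^l|\le2\min(1,l|f_i-f_k|)$, and $\sum_{l\ge1}l^{-2}\min(1,lx)^2\le3x$ for all $x\ge0$. With \eqref{e:first}, this gives
\[
N^2\bar\sigma^2\ge c\sum_{l=1}^n\frac{\cA(u^l)}{l^2}\ge\frac{cN^2}{n^{d+1}}\sum_{l=1}^n\frac1l\ge cN^2p^{-(1+1/d)}\log p .
\]

\emph{Upper bound.} Take balanced weights. We have $\|g_i^\tau-g_k^\tau\|^2\le C\|\z_i-\z_k\|^2+C\,\mathbf 1\{y_i\ne y_k\}$. By \eqref{e:var} and \eqref{e:moment},
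\[
p^2\bar\sigma^2\le Cn^{d-1}+C\sum_{i,k}P_{ik}^2|f_i-f_k|
=Cn^{d-1}+\frac C\pi\int_0^\infty\big\|[P,e^{\ii tf}]\big\|_\Fr^2\,\frac{\mathrm dt}{t^2}.
\]
The squared norm is at most $Ct^2n^{d-1}$ by \eqref{e:moment}, and it is at most $4p$. Moreover, $[P,e^{\ii tf}]=\ii\int_0^te^{\ii sf}[P,f]e^{\ii(t-s)f}\dd s$, and this commutator has operator norm at most one. Hence
\[
\big\|[P,e^{\ii tf}]\big\|_\Fr^2\le\big\|[P,e^{\ii tf}]\big\|_\tr\le t\,\|[P,f]\|_\tr\le Ct\,n^{d-1}.
\]
Use the first bound on $(0,1)$, the third on $(1,n)$ and the second on $(n,\infty)$. The integral is at most $Cn^{d-1}(1+\log n)$, as required. \qed

\subsection{Proof of Proposition~\ref{p:curve}}
Let $u(\z)=(1+\ii\z[1])/(1-\ii\z[1])$. Let $\delta$ and $M$ come from Proposition~\ref{p:volume} with $B=[-1,1]^d$ and $\varepsilon=1/8$. Call a pair $(p,m)$ \emph{good} for $h$ if $\gamma_h(T(H,m))\le1/4$ for all nonzero $H$ of degree at most $2n_p$. For a good pair and $N\ge Cp$, Proposition~\ref{p:transfer}, Proposition~\ref{p:rank} and \eqref{e:master2} show that w.h.p.
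\[
\inf_w\sigma^2(P_w,g)\ge\frac{c_0}{m^2n_p^{d-1}+p},
\]
where $c_0$ depends only on $d$ and the ordering. Let $\mathcal G_j$ be the set of maps $h$ that have a good pair with
\begin{equation}
\label{e:good}
p\ge j\qquad\text{and}\qquad m^2n_p^{d-1}+p\le c_0\,\omega_p\,p^{1+1/d}.
\end{equation}
It suffices to prove that each $\mathcal G_j$ has dense interior. Polynomial maps are dense in $\cH$, so fix one, $h_0$, of degree at most $D\ge1$. Since $\omega_p\to\infty$, we can fix $p$ such that \eqref{e:good} holds with $m=MDn_p$.

Let $\nu_0$ be the uniform law on $[-1,1]^d$. We claim that $\nu_0$ has a weakly open neighbourhood $\mathcal U$, among laws on $\R^d$, such that $\nu(T(H,m))\le1/4$ for all $\nu\in\mathcal U$ and all nonzero $H$ of degree at most $2Dn_p$. Otherwise there are $\nu_k\to\nu_0$ and such polynomials $H_k$ with $\nu_k(T(H_k,m))>1/4$. After multiplying by positive scalars and passing to a subsequence, $H_k\to H\ne0$. The set of pairs $(\z,H')$ with $\z\in T(H',m)$ is closed. The portmanteau theorem, applied to the products of $\nu_k$ with the point masses at $H_k$, gives $\nu_0(T(H,m))\ge1/4$. This contradicts Proposition~\ref{p:volume}, and proves the claim.

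The set $\mathcal O=\{y\in\cH:\gamma_y\in\mathcal U\}$ is open. It is also nonempty. Indeed, for an integer $k$, consider the map with coordinates $2\{k^lt\}-1$, $1\le l<d$, where braces denote the fractional part. The base-$k$ digits of a uniform variable are independent, so the law of its graph tends to $\nu_0$ as $k\to\infty$. For large $k$, any polynomial map close enough to it in $L^1[-1,1]$ belongs to $\mathcal O$.

Let $y\in\mathcal O$, $\zeta>0$ and $h=h_0+\zeta y$. If $H\ne0$ has degree at most $2n_p$, then $\widetilde H(t,x)=H(t,h_0(t)+\zeta x)$ is nonzero and has degree at most $2Dn_p$. Since $u$ depends only on $t$,
\[
\gamma_h\big(T(H,m)\big)=\gamma_y\big(T(\widetilde H,m)\big)\le1/4 .
\]
So the open set $\bigcup_{\zeta>0}(h_0+\zeta\mathcal O)$ lies in $\mathcal G_j$, and its closure contains $h_0$. \qed

\subsection{Proof of Proposition~\ref{p:tradeoff}}
(i) Divide $[-1,1]^d$ into $k^d$ equal cells. Call a cell \emph{heavy} if the $\pi_l$ of the points lying in it or in a cell touching it add up to more than $1/2$. There are at most $2\cdot3^dp$ heavy cells. Take $k=\lceil C_1p^{1/d}\rceil$, with $C_1$ so large that any union of that many cells has $\gamma$-mass at most $1/4$. There are at most $2^{k^d}\le e^{Cp}$ such unions. By Hoeffding's inequality and a union bound, w.h.p.\ each contains at most $N/2$ data points, for all $p\le cN$.

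Let $\z_i$ lie in a cell that is not heavy. Since $|P_{il}|^2/\pi_i\le\pi_l$, the probability vector $(|P_{il}|^2/\pi_i)_l$ gives mass at least $1/2$ to points with $\|\z_l-\z_i\|_\infty\ge2/k$. Put $u^{(j)}=(1+\ii\z[j])/(1-\ii\z[j])$. For each such point there is a $j$ for which the phases of $u^{(j)}$ at $\z_i$ and $\z_l$ differ by an angle $\alpha\in[2/k,\pi]$. For this angle,
\[
\frac1{4k}\sum_{m=1}^{4k}|1-e^{\ii m\alpha}|^2\ge2-\frac1{2k\sin(\alpha/2)}\ge2-\frac\pi4\ge1 .
\]
Averaging over $i$, $j$ and $m$, we find $j$ and $m\le4k$ with $N^{-1}\sum_i\Delta_i\big((u^{(j)})^m\big)\ge1/(4d)$.

For $f=1+\ii\z[j]$ and $h=1-\ii\z[j]$, the right side of \eqref{e:quotient} is $2\ii[P,\z[j]]$. Hence $\rank[P,u^{(j)}]\le r(P)$. Applying \eqref{e:master2} to the two coordinates $(1,\z[j])$ of $g$ proves (i).

\medskip
(ii) Divide the cube into $k^d$ equal cells, and let $q=\lfloor p/k^d\rfloor\ge p/(2k^d)$. Suppose that the cell $Q$ contains $N_Q$ points. If $N_Q\le q$, select all of them. Otherwise rescale $Q$ to $[-1,1]^d$ and use the balanced OPE of size $q$. Let $P$ be the resulting block-diagonal projection.

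Proposition~\ref{p:rank} gives $r(P)\le Ck^dq^{1-1/d}\le Ck\,p^{1-1/d}$. The sum \eqref{e:var} splits over the blocks, and rescaling divides the Lipschitz constant by $k$. So Proposition~\ref{p:upper} gives
\[
\sigma^2(P,g)\le CL^2k^{-2}q^{-(1+1/d)}\sum_Q(N_Q/N)^2 .
\]
The last sum has expectation at most $\max_Q\gamma(Q)+1/N\le Ck^{-d}$, which proves (ii). \qed

\end{document}
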